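\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}\ }{\hfill$\square$\par\medskip}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the optimality conditions at small optimal controls\\[1mm]
for steady plane second grade fluids with Navier slip}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Arada and Cipriano obtained necessary optimality conditions, with a unique adjoint state in $H^2$, for the distributed control of a steady second grade fluid with Navier slip. Their domain is plane, bounded, smooth, simply connected and not axisymmetric, and the optimal control is small relative to the viscosity. We give a short proof of their theorem under the same assumptions. The adjoint state comes from a commutator estimate for the Lie bracket and the Hahn--Banach theorem. The variational inequality comes from an exact identity for the difference of two states. We use no Galerkin scheme, solve no linearized equation and do not differentiate the control-to-state mapping. Under the same smallness condition, our $H^2$ bound for the adjoint equation is uniform in the viscoelastic parameter, which also shortens the passage to the Navier--Stokes limit.

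\medskip
\noindent{\bf Key words.} Optimal control, second grade fluid, Navier slip, adjoint state, Lie bracket.

\noindent{\bf AMS Subject Classification.} 49K20, 76D55, 76A05.
\end{abstract}

\section{Introduction}

Second grade fluids are viscoelastic fluids whose stress depends on the first two Rivlin--Ericksen tensors \cite{RE}. The thermodynamic restrictions of \cite{DF} leave two material constants, a viscosity $\nu$ and a viscoelastic parameter $\alpha$, both taken positive here. Write $\sigma(y)=y-\alpha\Delta y$. A steady flow in a plane domain $\Omega$, driven by a force $u$ and slipping along the boundary $\Gamma$, obeys
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\nu\Delta\mathbf y+\mathbf{curl}\,\sigma(\mathbf y)\times\mathbf y+\nabla\pi=\mathbf u,\qquad \dv y=0&\mbox{in }\Omega,\\[1mm]
y\cdot n=0,\qquad (n\cdot Dy)\cdot\tau=0&\mbox{on }\Gamma.
\end{array}\right.
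\end{equation}
Here $Dy$ is the symmetric gradient, $n$ the outer unit normal, $\tau=(-n_2,n_1)$, and boldface denotes the extension $\mathbf y=(y,0)$ to three components.

The existence theory rests on the transport equation satisfied by $\curl\sigma(y)$. For Dirichlet conditions, Cioranescu and Ouazar \cite{CO} exploited it through a special Galerkin basis. Fixed point and splitting arguments appear in \cite{GaS,GiS}. Unsteady flows with slip were treated by Busuioc and Ratiu \cite{BR}.

Let $\lambda\ge0$ and $y_d\in L^2(\Omega)$, and let $U_{ad}$ be nonempty, closed and convex in the Hilbert space $H(\curl)=\{u\in L^2(\Omega)\mid\curl u\in L^2(\Omega)\}$. Arada and Cipriano \cite{AC} studied the problem
$$(P_\alpha)\quad\left\{\begin{array}{ll}
\mbox{minimize}& J(u,y)=\frac12\|y-y_d\|_2^2+\frac\lambda2\|u\|_2^2\\[1mm]
\mbox{over}&(u,y)\in U_{ad}\times H^3(\Omega)\mbox{ satisfying (\ref{state}) for some }\pi\in L^2(\Omega).
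\end{array}\right.$$
They also considered its formal limit $(P_0)$. There $y\in H^1(\Omega)$ is a weak solution of the Navier--Stokes system $-\nu\Delta y+y\cdot\nabla y+\nabla\pi=u$, $\dv y=0$, with the same boundary conditions. Their main theorem gives first order conditions for $(P_\alpha)$, with a unique adjoint state in $H^2$, when the optimal control is small. The other admissible controls are unrestricted.

The obstacle is that the nonlinear term has order three while the viscous term has order two. In \cite{AC}, the linearized and adjoint equations are each solved by a Galerkin scheme with $H^1$ and $H^2$ estimates. An $H^2$ Lipschitz estimate then yields the G\^ateaux differentiability of the control-to-state mapping, and an appendix computes the boundary integrals involved. Related work on unsteady, stochastic and third grade models \cite{AC2,CC,TC,K} also passes through the linearized equation. For Dirichlet conditions, Arada \cite{A} regularizes the controls and obtains an adjoint state in $H^1$.

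Our proof is based on three observations.
\begin{enumerate}
\item The third order term of the adjoint equation is $\sigma([p,y])$, where $[p,y]=p\cdot\nabla y-y\cdot\nabla p$. The slip condition says that $[n,y]$ is normal to $\Gamma$, so the Jacobi identity transmits it to $[p,y]$. No boundary integral then appears, and one application of the Leibniz rule gives both the $H^1$ and the $H^2$ estimate.
\item The $H^2$ estimate produces the adjoint state directly, by duality.
\item The difference of two states satisfies an exact identity. Testing it with the difference itself and with the adjoint state gives the expansion of $J$.
\end{enumerate}

Several ingredients are known. That the bracket preserves the slip condition is due to Marsden, Ratiu and Shkoller \cite[Section 2.4]{MRS}, who derive it from a group of diffeomorphisms. An integrated form of this fact is \cite[Lemma 3.5]{AC}. The boundary value of the vorticity is classical \cite{CMR,BR}. Our estimates (\ref{Q}) and (\ref{com1}) correspond to \cite[Lemmas 3.2 and 3.7]{AC}, and our multiplier $-\PP\Delta p$ is a variant of the multiplier $\PP\sigma(p)$ used there. The duality argument is that of J.-L.~Lions' extension of the Lax--Milgram lemma \cite[Chapter III]{L}, and expressing a cost increment through the adjoint state is an old device of control theory. What we contribute is the shorter route. We prove everything we use, including the existence of states, apart from the standard facts in Section 3.1 and textbook functional analysis.

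Section 2 contains the statements and Section 3 the properties of the bracket. The state and adjoint equations are solved in Sections 4 and 5, and the theorems are proved in Section 6.

\section{Statement of the main results}

As in \cite{AC}, the domain $\Omega\subset\mathbb R^2$ is always bounded, simply connected and not axisymmetric, with smooth boundary. The following are Theorems 2.1--2.3 of \cite{AC}. The second is the main one.

\begin{theorem}\label{th1}
If $U_{ad}$ is bounded in $H(\curl)$, then $(P_\alpha)$ has a solution.
\end{theorem}

\begin{theorem}\label{th2}
There is a constant $\bar\kappa>0$, depending only on $\Omega$, with the following property. Let $(\bar u_\alpha,\bar y_\alpha)$ be a solution of $(P_\alpha)$ such that
\begin{equation}\label{small}
\bar\kappa\left(\|\bar u_\alpha\|_2+\alpha\|\curl\bar u_\alpha\|_2\right)<\nu^2 .
\end{equation}
Then the system
\begin{equation}\label{adjoint}
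\left\{\begin{array}{ll}
-\nu\Delta\mathbf p-\mathbf{curl}\,\sigma(\mathbf y)\times\mathbf p+\mathbf{curl}\,\sigma(\mathbf y\times\mathbf p)+\nabla\pi=\mathbf f,\qquad\dv p=0&\mbox{in }\Omega,\\[1mm]
p\cdot n=0,\qquad(n\cdot Dp)\cdot\tau=0&\mbox{on }\Gamma,
\end{array}\right.
\end{equation}
with $y=\bar y_\alpha$ and $f=\bar y_\alpha-y_d$, has exactly one solution $\bar p_\alpha\in H^2(\Omega)$, and
\begin{equation}\label{vi}
(\bar p_\alpha+\lambda\bar u_\alpha,v-\bar u_\alpha)\ge0\qquad\mbox{for all }v\in U_{ad}.
\end{equation}
Moreover $\nu\|\bar p_\alpha\|_{H^2}\le c\|\bar y_\alpha-y_d\|_2$, where $c$ depends only on $\Omega$.
\end{theorem}

Solutions of (\ref{adjoint}) are understood as in \cite{AC}; see Definition \ref{def}. The last bound does not involve $\alpha$. This lets us state the next theorem with weak $H^2$ convergence in place of the $H^1$ convergences of \cite{AC}.

\begin{theorem}\label{th3}
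Let $\alpha\to0^+$ along a sequence. Let $(\bar u_\alpha,\bar y_\alpha)$ be feasible for $(P_\alpha)$, with $(\bar u_\alpha)$ bounded in $H(\curl)$.

\noindent i) A subsequence of $(\bar u_\alpha,\bar y_\alpha)$ converges weakly in $H(\curl)\times H^2(\Omega)$ to a pair $(\bar u_0,\bar y_0)$ feasible for $(P_0)$. In particular $\bar y_\alpha\to\bar y_0$ strongly in $H^1(\Omega)$.

\noindent ii) Suppose also that $(\ref{small})$ holds for each $\alpha$ and that the adjoint states $\bar p_\alpha$ satisfy $(\ref{vi})$. Along a further subsequence, $\bar p_\alpha$ converges weakly in $H^2(\Omega)$ to a divergence-free field $\bar p_0$ which satisfies the slip conditions,
$$-\nu\Delta\bar p_0-\bar y_0\cdot\nabla\bar p_0+(\nabla\bar y_0)^\top\bar p_0+\nabla\pi=\bar y_0-y_d\quad\mbox{in }\Omega,$$
and $(\bar p_0+\lambda\bar u_0,v-\bar u_0)\ge0$ for all $v\in U_{ad}$.
\end{theorem}

\section{Notation, assumptions and preliminary results}

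\subsection{Functional setting}

We write $(\cdot,\cdot)$ for the $L^2$ product, $\|\cdot\|_r$ for the $L^r$ norm, and $c$ for constants that depend only on $\Omega$. Put $v^\perp=(-v_2,v_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. In plane notation, $\mathbf{curl}\,\mathbf w\times\mathbf y$ is $(\curl w)\,y^\perp$ and $\mathbf{curl}(\mathbf y\times\mathbf p)$ is $-\nabla^\perp(y^\perp\cdot p)$. Let
\begin{align*}
H&=\{v\in L^2(\Omega)\mid\dv v=0,\ v\cdot n|_\Gamma=0\},& V&=H\cap H^1(\Omega),\\
W&=\{v\in V\cap H^2(\Omega)\mid(n\cdot Dv)\cdot\tau|_\Gamma=0\},& Y&=W\cap H^3(\Omega).
\end{align*}
Let $\PP$ be the orthogonal projection of $L^2$ onto $H$, and set
$$a(v,\phi)=2(Dv,D\phi),\qquad A=-\PP\Delta,\qquad Q=(I-\PP)\Delta .$$
Integration by parts gives $(y\cdot\nabla w,w)=0$ for $y\in V$ and $w\in H^1$, as well as Green's formula
\begin{equation}\label{green}
a(v,\phi)=-(\Delta v,\phi)=(Av,\phi)\qquad(v\in W,\ \phi\in V).
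\end{equation}
We take the following classical facts for granted.
\begin{itemize}
\item[(F1)] The embeddings $H^1\subset L^4$, $H^2\subset H^1\cap C(\overline\Omega)$ and $H^3\subset C^1(\overline\Omega)$ are compact. The product is continuous from $H^2\times H^k$ to $H^k$ for $k=1,2$. Also $\|v\|_{H^2}^2\le c\|v\|_{H^1}\|v\|_{H^3}$ and $\|v\|_\infty^2\le c\|v\|_2\|v\|_{H^2}$.
\item[(F2)] Since $\Omega$ is simply connected, $H=\nabla^\perp H^1_0$ and $\curl:V\to L^2$ is an isomorphism. For $f\in L^2$ we have $\curl\PP f=\curl f$, and this vanishes only if $\PP f=0$ \cite[Chapter I]{GR}.
\item[(F3)] Since $\Omega$ is not axisymmetric, Korn's inequality $\|v\|_{H^1}^2\le c\,a(v,v)$ holds on $V$ \cite{DV}.
\item[(F4)] The Stokes operator $A$ is an isomorphism from $W$ onto $H$ and from $Y$ onto $V$. This is the $H^2$ and $H^3$ theory of the linear Stokes problem with slip; see \cite{SS} and, for plane domains, \cite{M}.
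\end{itemize}

\subsection{Auxiliary results}

By (F1), the bracket $[v,w]=v\cdot\nabla w-w\cdot\nabla v$ satisfies
\begin{equation}\label{prod}
\|[v,w]\|_2\le c\|v\|_{H^2}\|w\|_{H^1},\qquad\|[v,w]\|_{H^1}\le c\|v\|_{H^2}\|w\|_{H^2}.
\end{equation}
Let $p,y\in W$. Both fields are divergence free, so $[p,y]=-\nabla^\perp(y^\perp\cdot p)$. Both are tangent to $\Gamma$, so $y^\perp\cdot p\in H^1_0$. Hence $[p,y]\in V$, and integration by parts gives
\begin{equation}\label{ibp}
\big((\curl w)\,y^\perp,p\big)=(w,[p,y])\qquad(w\in H^1,\ p,y\in W).
\end{equation}
Extend $n$ smoothly to $\overline\Omega$, and put $\tau=n^\perp$, $\partial_n=n\cdot\nabla$ and $\partial_\tau=\tau\cdot\nabla$.

\begin{lemma}\label{slip}
A field $v\in V\cap H^2$ belongs to $W$ if and only if $[n,v]$ is normal on $\Gamma$. In that case
\begin{equation}\label{Q}
\|Qv\|_2\le c\|v\|_{H^1}.
\end{equation}
\end{lemma}

\begin{proof}
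On $\Gamma$ we have $v=(v\cdot\tau)\tau$. Differentiating $v\cdot n=0$ along $\Gamma$ therefore gives $n\cdot\partial_\tau v=-v\cdot\partial_\tau n=-\tau\cdot(v\cdot\nabla n)$. Hence
$$2(n\cdot Dv)\cdot\tau=\tau\cdot\partial_nv+n\cdot\partial_\tau v=\tau\cdot[n,v]\quad\mbox{on }\Gamma,$$
which is the first claim. If this quantity vanishes, then on $\Gamma$
$$\curl v=\tau\cdot\partial_nv-n\cdot\partial_\tau v=g\cdot v,\qquad g=2\partial_\tau n .$$
Thus $\Delta v-\nabla^\perp(g\cdot v)=\nabla^\perp(\curl v-g\cdot v)$ lies in $\nabla^\perp H^1_0=H$. So $Qv=(I-\PP)\nabla^\perp(g\cdot v)$, and (\ref{Q}) follows.
\end{proof}

\begin{lemma}[cf.\ \cite{MRS}]\label{lie}
If $p,y\in Y$, then $[p,y]\in W$.
\end{lemma}

\begin{proof}
By (F1), $[p,y]\in V\cap H^2$, and the Jacobi identity
$$[n,[p,y]]=[[n,p],y]-[[n,y],p]$$
holds in $H^1$. By Lemma \ref{slip} and symmetry, it suffices to show that $[[n,p],y]$ is normal on $\Gamma$. Write $[n,p]=\mu n+w$ with $\mu=n\cdot[n,p]$. Then $\mu,w\in H^2$, and $w=0$ on $\Gamma$ by Lemma \ref{slip}. We have
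$$[[n,p],y]=\mu\,[n,y]-(y\cdot\nabla\mu)\,n+w\cdot\nabla y-y\cdot\nabla w .$$
On $\Gamma$ the first two terms are normal. The last two vanish there, because $w=0$ and $y$ is tangent.
\end{proof}

The next lemma contains all that we need about the third order term.

\begin{lemma}\label{com}
Let $y\in Y$. Then
\begin{align}
|a(p,[p,y])|&\le c\|y\|_{H^3}\|p\|_{H^1}^2\qquad(p\in W),\label{com1}\\
|a(Ap,[p,y])|&\le c\|y\|_{H^3}\|p\|_{H^2}^2\qquad(p\in Y).\label{com2}
\end{align}
\end{lemma}

\begin{proof}
Let $(B,k)$ be $(D,1)$ or $(\Delta,2)$, and let $p\in H^{k+1}$. The Leibniz rule gives
\begin{equation}\label{leibniz}
B[p,y]=-y\cdot\nabla Bp+R_Bp,\qquad\|R_Bp\|_2\le c\|y\|_{H^3}\|p\|_{H^k}.
\end{equation}
Indeed, $R_Bp$ is a sum of products of $\nabla^jy$ and $\nabla^{k+1-j}p$ with $1\le j\le k+1$. For $j=1,2,3$ we bound the two factors in $L^\infty\times L^2$, $L^4\times L^4$ and $L^2\times L^\infty$ respectively. Since $(y\cdot\nabla Bp,Bp)=0$, we get
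$$|(B[p,y],Bp)|\le c\|y\|_{H^3}\|p\|_{H^k}^2 .$$
For $B=D$ this is (\ref{com1}). If $p\in Y$, then $Ap\in V$, and $[p,y]\in W$ by Lemma \ref{lie}. So (\ref{green}) yields
$$a(Ap,[p,y])=(A[p,y],Ap)=(\Delta[p,y],\Delta p)-(Q[p,y],Qp).$$
The first term is the case $B=\Delta$. The second is bounded by $c\|y\|_{H^2}\|p\|_{H^2}\|p\|_{H^1}$, by (\ref{Q}) and (\ref{prod}).
\end{proof}

\section{State equation}

We first recall how characteristics solve a steady transport equation. Much more general results are in \cite{GiS}. Let $E=V\cap C^1(\overline\Omega)$, a Banach space for the $C^1$ norm.

\begin{lemma}\label{transport}
For $v\in E$ and $F\in L^2$, the equation $q+\dv(qv)=F$ has exactly one distributional solution $q\in L^2$, and $\|q\|_2\le\|F\|_2$.
\end{lemma}

\begin{proof}
Put $T\varphi=\varphi-v\cdot\nabla\varphi$. The equation means that $(q,T\varphi)=(F,\varphi)$ for all $\varphi\in C^1_c(\Omega)$. As $v$ is tangent to $\Gamma$ and divergence free, its flow $X_s$ consists of area-preserving $C^1$ diffeomorphisms of $\Omega$. For $\varphi\in C^1_c(\Omega)$ we have
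$$-\partial_s\left(e^{-s}\varphi\circ X_s\right)=e^{-s}\,T(\varphi\circ X_s)=e^{-s}\,(T\varphi)\circ X_s .$$
Pairing the first equality with a solution $q$ and integrating in $s$ gives
$$(q,\varphi)=\int_0^\infty e^{-s}(F,\varphi\circ X_s)\,ds .$$
This proves uniqueness and the bound. Conversely, this formula, read for all $\varphi\in L^2$, defines some $q\in L^2$. The second equality then shows that $(q,T\varphi)=(F,\varphi)$ for $\varphi\in C^1_c(\Omega)$.
\end{proof}

\begin{proposition}\label{prop_state}
For every $u\in H(\curl)$, system $(\ref{state})$ has a solution $y\in Y$. Every solution in $Y$ satisfies
\begin{equation}\label{apriori}
\|y\|_{H^1}+\|\curl\sigma(y)\|_2+\alpha\|y\|_{H^3}\le\frac c\nu\left(\|u\|_2+\alpha\|\curl u\|_2\right).
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1. Estimate.} For $t\in[0,1]$, $y\in Y$ and $q=\curl\sigma(y)$, consider
\begin{equation}\label{hom1}
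\nu Ay+\PP(qy^\perp)+(1-t)\tfrac\nu\alpha\,y=t\,\PP u .
\end{equation}
For $t=1$ this is (\ref{state}). Since $\alpha\curl Ay=q-\curl y$ and $\curl(qy^\perp)=\dv(qy)$, (F2) shows that (\ref{hom1}) is equivalent to
\begin{equation}\label{hom2}
q+\tfrac\alpha\nu\dv(qy)=t\left(\curl y+\tfrac\alpha\nu\curl u\right).
\end{equation}
Let $y$ be a solution. Testing (\ref{hom1}) with $y$ gives $\nu\|y\|_{H^1}\le c\|u\|_2$. Lemma \ref{transport} applied to (\ref{hom2}) gives $\|q\|_2\le\|\curl y\|_2+\frac\alpha\nu\|\curl u\|_2$. Finally, (F4) and (F2) give
$$\alpha\|y\|_{H^3}\le c\,\alpha\|\curl Ay\|_2=c\|q-\curl y\|_2 .$$
So (\ref{apriori}) holds, uniformly in $t$.

\smallskip\noindent
{\it Step 2. Existence.} The map $I+\alpha A:Y\to V$ is a compact perturbation of an isomorphism, and it is injective by (\ref{green}). Hence $\curl\sigma=\curl(I+\alpha A)$ is an isomorphism from $Y$ onto $L^2$. For $v\in E$, define $S(v)\in Y$ by
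$$\curl\sigma(S(v))=q,\qquad\mbox{where}\quad q+\tfrac\alpha\nu\dv(qv)=\curl v+\tfrac\alpha\nu\curl u .$$
By Lemma \ref{transport}, $S$ maps bounded subsets of $E$ to bounded subsets of $Y$, which are relatively compact in $E$. If $v_k\to v$ in $E$, the corresponding $q_k$ are bounded in $L^2$, and each weak cluster point solves the equation for $v$. By uniqueness $q_k\rightharpoonup q$, so $S(v_k)\to S(v)$ weakly in $Y$ and strongly in $E$.

Schaefer's theorem \cite[Theorem 11.3]{GT} states that a continuous compact map $S$ of a Banach space into itself has a fixed point if the solutions of $y=tS(y)$, $0\le t\le1$, form a bounded set. Here $y=tS(y)$ is equation (\ref{hom2}), so Step 1 provides the bound. The fixed point solves (\ref{state}).
\end{proof}

\section{Adjoint equation}

Fix $u\in H(\curl)$, a corresponding state $y\in Y$ and $f\in L^2$, and put $q=\curl\sigma(y)$. In bracket notation, \cite[Definition 6.1]{AC} reads as follows.

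\begin{definition}\label{def}
A solution of $(\ref{adjoint})$ is a field $p\in W$ such that
$$\nu a(p,\phi)+([p,\phi],\sigma(y))+([p,y],\sigma(\phi))=(f,\phi)\qquad\mbox{for all }\phi\in W.$$
\end{definition}

By (\ref{ibp}) and (\ref{green}), the left-hand side equals
\begin{equation}\label{ell}
\ell(\phi,p)=\nu a(\phi,p)+(q\phi^\perp,p)+(\phi,[p,y])+\alpha\,a(\phi,[p,y]).
\end{equation}
By (\ref{prod}), this formula defines a bounded bilinear form on $V\times W$.

\begin{proposition}\label{prop_adj}
There is $\bar\kappa>0$, depending only on $\Omega$, such that the following holds whenever $\bar\kappa(\|u\|_2+\alpha\|\curl u\|_2)<\nu^2$. We have
\begin{equation}\label{coer}
\ell(p,p)\ge\tfrac\nu2\,a(p,p)\quad(p\in W),\qquad\quad\ell(Ap,p)\ge\tfrac\nu2\|Ap\|_2^2\quad(p\in Y).
\end{equation}
System $(\ref{adjoint})$ has exactly one solution $p\in W$, and $\nu\|p\|_{H^2}\le c\|f\|_2$.
\end{proposition}

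\begin{proof}
{\it Step 1. Coercivity.} Let $K$ be the left-hand side of (\ref{apriori}). For $\phi=p$, the two middle terms of (\ref{ell}) add up to $(p,p\cdot\nabla y)$, which is bounded by $cK\|p\|_{H^1}^2$. For $\phi=Ap$ they are bounded by
$$\|Ap\|_2\left(\|q\|_2\|p\|_\infty+\|[p,y]\|_2\right)\le cK\|p\|_{H^2}^2 .$$
Lemma \ref{com} gives the same two bounds for the last term of (\ref{ell}). By (F3), (F4) and $a(Ap,p)=\|Ap\|_2^2$, we obtain
$$\ell(p,p)\ge(\nu-cK)\,a(p,p),\qquad\ell(Ap,p)\ge(\nu-cK)\|Ap\|_2^2 .$$
By (\ref{apriori}), $K\le c\nu/\bar\kappa$. So (\ref{coer}) holds once $\bar\kappa$ is large enough in terms of $\Omega$.

\smallskip\noindent
{\it Step 2. Existence and uniqueness.} Give $W$ the Hilbert norm $\|A\cdot\|_2$. For $\phi\in V$ let $L\phi=\ell(\phi,\cdot)\in W'$. Evaluating $L\phi$ at $A^{-1}\phi\in Y$ and using the second inequality in (\ref{coer}), we find
$$\|L\phi\|_{W'}\ge\tfrac\nu2\|\phi\|_2 .$$
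Hence $L\phi\mapsto(f,\phi)$ is a well-defined linear functional on $L(V)\subset W'$, of norm at most $\frac2\nu\|f\|_2$. By the Hahn--Banach theorem and reflexivity, it is the evaluation at some $p\in W$ with $\|Ap\|_2\le\frac2\nu\|f\|_2$. That is,
\begin{equation}\label{adjV}
\ell(\phi,p)=(f,\phi)\qquad\mbox{for all }\phi\in V .
\end{equation}
Uniqueness follows from the first inequality in (\ref{coer}), applied to the difference of two solutions.
\end{proof}

\begin{remark}\rm
Although we do not need it, Definition \ref{def} is equivalent to asking that $p\in W$ satisfy (\ref{adjoint}) in the sense of distributions. By de Rham's theorem, the latter means that $\Lambda=\ell(\cdot,p)-(f,\cdot)$ vanishes on $V\cap C_c^\infty(\Omega)$. We check that $\Lambda$ then vanishes on $V$.

Lemma \ref{lie}, (\ref{green}) and (\ref{leibniz}) give $a(\phi,[p,y])=-(\Delta p,y\cdot\nabla\phi)-(R_\Delta p,\phi)$ for $\phi\in V$ and $p\in Y$. This extends to $p\in W$, since $Y$ is dense in $W$ by (F4). Thus $\Lambda$ is continuous for the norm $\|\phi\|_2+\|y\cdot\nabla\phi\|_2$.

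The fields $\phi=\nabla^\perp\psi$ with $\psi\in C^\infty(\overline\Omega)$ and $\psi|_\Gamma=0$ are dense in $V$. For such a field put $\phi_\delta=\nabla^\perp(\eta(d/\delta)\psi)$, where $d$ is the distance to $\Gamma$ and $\eta$ is smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. Then $\phi_\delta=\phi$ outside the layer $\{d<\delta\}$. In the layer, $\psi$, $y\cdot\nabla\psi$ and $y\cdot\nabla d$ are $O(\delta)$, so $\phi_\delta$ and $y\cdot\nabla\phi_\delta$ stay uniformly bounded. Hence $\Lambda(\phi)=\lim_{\delta\to0}\Lambda(\phi_\delta)=0$.
\end{remark}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{th1}]
By Proposition \ref{prop_state}, the feasible set is nonempty and bounded in $H(\curl)\times Y$. Take a minimizing sequence $(u_k,y_k)$ converging weakly to $(u,y)$. Then $u\in U_{ad}$, $y_k\to y$ uniformly, and $\curl\sigma(y_k)\rightharpoonup\curl\sigma(y)$ in $L^2$. So $(u,y)$ is feasible. It is optimal because $J$ is weakly lower semicontinuous.
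\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We drop the index $\alpha$. Take $\bar\kappa$ from Proposition \ref{prop_adj}, and let $\ell$ be the form (\ref{ell}) attached to $\bar y$. That proposition gives the existence and uniqueness of $\bar p$, and its bound. It remains to prove (\ref{vi}).

Fix $v\in U_{ad}$ and put $w=v-\bar u$. For $0<\rho<1$, choose any state $y_\rho$ of the admissible control $\bar u+\rho w$, and put $z=y_\rho-\bar y$. By (\ref{apriori}), $\|z\|_{H^3}=O(1)$ as $\rho\to0$. Subtracting the two state equations gives
$$\nu Az+\PP\left(\curl\sigma(\bar y)\,z^\perp+\curl\sigma(z)\,\bar y^\perp+\curl\sigma(z)\,z^\perp\right)=\rho\,\PP w .$$
By (\ref{ibp}) and (\ref{green}), it follows that
\begin{equation}\label{exact}
\ell(z,\phi)+(\sigma(z),[\phi,z])=\rho\,(w,\phi)\qquad\mbox{for all }\phi\in W .
\end{equation}
First take $\phi=z$. Since $[z,z]=0$, (\ref{coer}) and (F3) give $\|z\|_{H^1}=O(\rho)$. By interpolation, $\|z\|_{H^2}=O(\rho^{1/2})$.

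Next take $\phi=\bar p$. The adjoint equation says that $\ell(z,\bar p)=(\bar y-y_d,z)$, and (\ref{prod}) gives
$$|(\sigma(z),[\bar p,z])|\le c\|\sigma(z)\|_2\|\bar p\|_{H^2}\|z\|_{H^1}=O(\rho^{3/2}).$$
Hence $(\bar y-y_d,z)=\rho\,(w,\bar p)+O(\rho^{3/2})$. By optimality,
\begin{align*}
0\le J(\bar u+\rho w,y_\rho)-J(\bar u,\bar y)
&=(\bar y-y_d,z)+\lambda\rho\,(\bar u,w)+\tfrac12\|z\|_2^2+\tfrac\lambda2\rho^2\|w\|_2^2\\
&=\rho\,(\bar p+\lambda\bar u,w)+O(\rho^{3/2}).
\end{align*}
Divide by $\rho$ and let $\rho\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
With $(\nabla y)_{ij}=\partial_jy_i$, we have the pointwise identity
\begin{equation}\label{point}
(\curl y)\,p^\perp=p\cdot\nabla y-(\nabla y)^\top p .
\end{equation}
{\it Step 1. States.} By (\ref{apriori}), $\bar y_\alpha$ is bounded in $H^1$ and $q_\alpha=\curl\sigma(\bar y_\alpha)$ is bounded in $L^2$. The equation $\nu A\bar y_\alpha=\PP(\bar u_\alpha-q_\alpha\bar y_\alpha^\perp)$, with (F4) and (F1), gives
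$$\nu\|\bar y_\alpha\|_{H^2}\le c\|\bar u_\alpha\|_2+c\|q_\alpha\|_2\|\bar y_\alpha\|_2^{1/2}\|\bar y_\alpha\|_{H^2}^{1/2}.$$
So $\bar y_\alpha$ is bounded in $W$. Along a subsequence, $\bar u_\alpha\rightharpoonup\bar u_0\in U_{ad}$ in $H(\curl)$, and $\bar y_\alpha\to\bar y_0$ weakly in $W$, strongly in $H^1$ and uniformly. Moreover $q_\alpha=(I-\alpha\Delta)\curl\bar y_\alpha$ tends to $\curl\bar y_0$ in distributions, hence weakly in $L^2$. Therefore
$$\nu A\bar y_0+\PP\big((\curl\bar y_0)\,\bar y_0^\perp\big)=\PP\bar u_0 .$$
By (\ref{point}) this is the Navier--Stokes system, since $(\nabla y)^\top y=\frac12\nabla|y|^2$.

\smallskip\noindent
{\it Step 2. Adjoint states.} By Proposition \ref{prop_adj}, $\bar p_\alpha$ is bounded in $W$. So a subsequence converges to some $\bar p_0\in W$ in the same three senses. By (\ref{prod}), $[\bar p_\alpha,\bar y_\alpha]$ is bounded in $H^1$ and tends to $[\bar p_0,\bar y_0]$ in $L^2$. The last term of (\ref{ell}) therefore tends to zero, and (\ref{adjV}) becomes
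$$\nu a(\bar p_0,\phi)+\big([\bar p_0,\bar y_0]-(\curl\bar y_0)\,\bar p_0^\perp,\phi\big)=(\bar y_0-y_d,\phi)\qquad\mbox{for all }\phi\in V .$$
By (\ref{point}) this is the stated equation. Finally, (\ref{vi}) passes to the limit because $\bar p_\alpha\to\bar p_0$ in $L^2$ and $\|\bar u_0\|_2\le\liminf\|\bar u_\alpha\|_2$.
\end{proof}

\begin{remark}\rm
Suppose that the pairs in Theorem \ref{th3} are optimal, and that $(P_0)$ has a solution $(\hat u,\hat y)$ in which $\hat y$ is the only Navier--Stokes state of $\hat u$. Part i), applied to the constant control $\hat u$, shows that its states $\hat y_\alpha$ tend to $\hat y$. Along the subsequence of part i),
$$J(\bar u_0,\bar y_0)\le\liminf\min(P_\alpha)\le\limsup\min(P_\alpha)\le\lim J(\hat u,\hat y_\alpha)=\min(P_0).$$
So $(\bar u_0,\bar y_0)$ solves $(P_0)$ and the minima converge. This comparison is the one used for \cite[Corollary 2.4]{AC}. That corollary is stated without the uniqueness assumption. We need the assumption to identify the limit of $\hat y_\alpha$, and we do not claim the corollary without it. It plays no role in Theorems \ref{th1}--\ref{th3}.
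\end{remark}

\begin{thebibliography}{99}\small

\bibitem{A} N. Arada, Optimal control of steady second grade fluids with Dirichlet boundary conditions, arXiv:1511.00432.

\bibitem{AC} N. Arada, F. Cipriano, Optimal control of steady second grade fluids with a Navier-slip boundary condition, arXiv:1511.00681.

\bibitem{AC2} N. Arada, F. Cipriano, Optimal control of non-stationary second grade fluids with Navier-slip boundary conditions, arXiv:1511.01134.

\bibitem{BR} A. V. Busuioc, T. S. Ratiu, The second grade fluid and averaged Euler equations with Navier-slip boundary conditions, Nonlinearity 16 (2003), 1119--1149.

\bibitem{CC} N. Chemetov, F. Cipriano, Optimal control for two-dimensional stochastic second grade fluids, arXiv:1706.05526.

\bibitem{CO} D. Cioranescu, E. H. Ouazar, Existence and uniqueness for fluids of second grade, Coll\`ege de France Seminar VI, Res. Notes in Math. 109, Pitman, 1984, 178--197.

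\bibitem{CMR} T. Clopeau, A. Mikeli\'c, R. Robert, On the vanishing viscosity limit for the 2D incompressible Navier--Stokes equations with the friction type boundary conditions, Nonlinearity 11 (1998), 1625--1636.

\bibitem{DV} L. Desvillettes, C. Villani, On a variant of Korn's inequality arising in statistical mechanics, ESAIM Control Optim. Calc. Var. 8 (2002), 603--619.

\bibitem{DF} J. E. Dunn, R. L. Fosdick, Thermodynamics, stability, and boundedness of fluids of complexity 2 and fluids of second grade, Arch. Rational Mech. Anal. 56 (1974), 191--252.

\bibitem{GaS} G. P. Galdi, A. Sequeira, Further existence results for classical solutions of the equations of a second-grade fluid, Arch. Rational Mech. Anal. 128 (1994), 297--312.

\bibitem{GT} D. Gilbarg, N. S. Trudinger, {\it Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{GR} V. Girault, P.-A. Raviart, {\it Finite Element Methods for Navier--Stokes Equations}, Springer, 1986.

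\bibitem{GiS} V. Girault, L. R. Scott, Analysis of a two-dimensional grade-two fluid model with a tangential boundary condition, J. Math. Pures Appl. 78 (1999), 981--1011.

\bibitem{K} K. Kinra, Boundary control for optimal mixing by two-dimensional second-grade fluids, arXiv:2609.09946.

\bibitem{L} J.-L. Lions, {\it \'Equations diff\'erentielles op\'erationnelles et probl\`emes aux limites}, Springer, 1961.

\bibitem{MRS} J. E. Marsden, T. S. Ratiu, S. Shkoller, The geometry and analysis of the averaged Euler equations and a new diffeomorphism group, Geom. Funct. Anal. 10 (2000), 582--599; arXiv:math/9908103.

\bibitem{M} D. Medkov\'a, Several non-standard problems for the stationary Stokes system, Analysis 40 (2020), 1--17.

\bibitem{RE} R. S. Rivlin, J. L. Ericksen, Stress-deformation relations for isotropic materials, J. Rational Mech. Anal. 4 (1955), 323--425.

\bibitem{SS} V. A. Solonnikov, V. E. \v{S}\v{c}adilov, On a boundary value problem for a stationary system of Navier--Stokes equations, Proc. Steklov Inst. Math. 125 (1973), 186--199.

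\bibitem{TC} Y. Tahraoui, F. Cipriano, Optimal control of two dimensional third grade fluids, arXiv:2206.15334.

\end{thebibliography}

\end{document}
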